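# Deep Proximal Neural Networks Denoise Like Analysis Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parseval proximal neural networks (PPNNs) are nonexpansive by construction, and so are all networks with weights of spectral norm at most one and scalar 1-Lipschitz activations. Such networks were recently shown to be dense in the nonexpansive maps. We determine how well they remove Gaussian noise.

Let the signals form a symmetric cone, and let their norm be at most $L$ times the noise level. We prove that the minimax risk of these networks converges, as $L\to\infty$, to that of the best analysis prior $\|T\cdot\|_1$. The width is unrestricted, and the depth may grow to infinity at any rate $L^{o(1)}$. The limit is attained by soft shrinkage PPNNs with additional channels. It can be far above the risk of a single proximity operator: on rank-one matrices, the networks are asymptotically no better than the identity. We also find the depth at which this barrier disappears. For signals that are sparse in one of two generic bases, it is of order $L$ for monotone activations and of order $\sqrt L$ for general ones.

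## 1 Introduction

Two classical ways to denoise a signal $y\in\mathbb R^d$ with a matrix $T$ are frame soft shrinkage $T^\dagger S_\lambda(Ty)$ and the analysis problem
$$\operatorname*{argmin}_{u\in\mathbb R^d}\big\{\tfrac12\|u-y\|^2+\|Tu\|_1\big\}.\tag{1}$$
Hasannasab, Hertrich, Neumayer, Plonka, Setzer and Steidl [8] showed that the former is a proximity operator as well. They composed such operators to obtain PPNNs, which are averaged and hence suitable for Plug-and-Play algorithms [9]. In their denoising experiments the results improved with each layer, and they asked for which tasks the flexibility of these networks pays off.

So far, this question has mainly been studied through approximation theory. Norm-constrained ReLU networks cannot represent simple functions such as the absolute value [2, 13], which motivated sorting and spline activations and residual layers [11]. Nevertheless, Goujon [6] proved that they are dense in the nonexpansive maps on compact sets. Murari, Furuya and Schönlieb [12] proved density for several other architectures, and depth bounds are studied in [16]. Density suggests that deep networks can compete with every proximity operator. However, a denoiser has to reproduce a large signal up to an error below the noise level, and density does not tell us what this costs.

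We consider signals in a symmetric cone $\Sigma$, such as piecewise constant signals with a given number of jumps, sparse signals or low-rank matrices. Let $\mathcal R_K(\Sigma,L)$ be the least worst-case mean squared error of a layerwise 1-Lipschitz network of depth $K$ and arbitrary width, for unit noise and signals of norm at most $L$. Our main result, Theorem 4.2, states that
$$\mathcal R_K(\Sigma,L)\longrightarrow\inf_{f\in\mathcal A}\ \sup_{x\in\Sigma}\ \mathbb E\|\operatorname{prox}_f(x+Z)-x\|^2\qquad\text{if }K,L\to\infty,\quad\frac{\log K}{\log L}\to0,$$
where $\mathcal A$ is the closure of the regularizers $\|T\cdot\|_1$. In this regime, depth leads from frame shrinkage exactly to problem (1) with an optimal $T$, and no choice of activations leads further. This is consistent with the experiments in [7], where a learned convex ridge regularizer outperformed averaged network denoisers.

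It is known that analysis and synthesis priors differ [5]. We show that the difference persists after optimizing over all $T$. For signals that are 1-sparse in one of two generic orthonormal bases, the above limit is at least $cd$, while a single proximity operator has risk $O(\log d)$. For rank-one matrices the limit equals $d$, the risk of the identity. Theorem 5.2 gives nonasymptotic lower bounds for both models, which for PPNNs and ReLU networks remain effective in every dimension. Theorem 6.1 shows that, for the first model, their dependence on $L$ is sharp. We are not aware of earlier risk bounds of this kind that hold at all widths.

Several tools are borrowed. The risk formula for proximity operators is due to Oymak and Hassibi [14]. Proposition 4.1 adapts the anchored iteration and channel splitting of [6]. That norm preservation constrains every single layer was observed in [2]. The progress measure in Section 5 is modeled on the adversary method for quantum algorithms [1]. The construction in Section 6 combines Peaceman–Rachford splitting [10] with the idea of feeding the input in small portions, as for the transducers in [3].

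Section 2 fixes the notation. In Section 3, we show that the residual of a network stays close to a zonotope. This yields the main theorem in Section 4. Lower bounds for a given depth follow in Section 5, and matching constructions in Section 6. Section 7 lists what remains open.

## 2 Preliminaries

By $\|\cdot\|$ we denote the Euclidean and the spectral norm, and by $Z$ a standard Gaussian vector. Let $\mathcal N_K$, $K\ge1$, be the set of maps
$$\Phi=A_{K+1}\circ\sigma_K\circ A_K\circ\dots\circ\sigma_1\circ A_1\colon\mathbb R^d\to\mathbb R^d,\qquad A_k=W_k\cdot+\,b_k,\quad\|W_k\|\le1.\tag{2}$$
The widths are arbitrary, and $\sigma_k$ applies a 1-Lipschitz function to each component. These functions may differ from neuron to neuron. We write $\mathcal N_K^+$ if all of them are nondecreasing. An *initial segment* of $\Phi$ is the identity or the composition of the first few maps in (2).

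A PPNN with $K$ layers $T_k^*\sigma(T_k\cdot+b_k)$, where $T_k^*T_k=I$ or $T_kT_k^*=I$, belongs to $\mathcal N_K^+$. So does a *lifted PPNN* $E^*\circ\Psi\circ E$, where $\Psi$ is a PPNN on a larger space and $E$ is a linear isometry. The class $\mathcal N_K$ also contains MaxMin and deep spline networks, the residual networks of [11], and the averages $(1-\alpha)I+\alpha\Phi$ of its members, cf. [6].

Both classes are invariant under $\Phi\mapsto s^{-1}\Phi(s\,\cdot)$, $s>0$. Hence we fix the noise level to one and define
$$R(\Phi,x):=\mathbb E\|\Phi(x+Z)-x\|^2,\qquad\mathcal R_K(\Sigma,L):=\inf_{\Phi\in\mathcal N_K}\ \sup_{x\in\Sigma,\ \|x\|\le L}R(\Phi,x),$$
and likewise $\mathcal R_K^+$. Thus $L\to\infty$ is the small noise limit for a fixed bounded signal set. Throughout, $\Sigma$ spans $\mathbb R^d$ and satisfies $s\Sigma\subseteq\Sigma$ for all $s\in\mathbb R$.

An *analysis prior* is a seminorm
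$$f(x)=\int_{\mathbb S^{d-1}}|\langle t,x\rangle|\,d\nu(t)$$
with a finite measure $\nu$. Its *mass* is $\nu(\mathbb S^{d-1})=\sqrt{\pi/2}\,\mathbb Ef(Z)$. By weak compactness, the set $\mathcal A$ of analysis priors is the closure of the seminorms $\|T\cdot\|_1$ under locally uniform convergence. For $f=\|T\cdot\|_1$, the set $\partial f(0)=T^*[-1,1]^n$ is a zonotope. Every seminorm satisfies
$$\partial f(x)=\{g\in\partial f(0):\langle g,x\rangle\ge f(x)\}.\tag{3}$$

For a nonempty closed convex set $D$, let $\delta(D):=\mathbb E\operatorname{dist}(Z,D)^2$. Jensen's inequality gives $\operatorname{dist}(0,D)^2\le\delta(D)$, so that by (3)
$$f(x)\le\delta(\partial f(x))^{1/2}\|x\|.\tag{4}$$
The following is the result of [14], specialized to seminorms.

**Theorem 2.1.** *For every seminorm $f$ and $x\in\mathbb R^d$, we have $\sup_{s>0}R(\operatorname{prox}_f,sx)=\delta(\partial f(x))$.*

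Hence the risk of the best analysis prior is
$$\mathcal R^*(\Sigma):=\inf_{f\in\mathcal A}\sup_{x\in\Sigma}R(\operatorname{prox}_f,x)=\inf_{f\in\mathcal A}\sup_{x\in\Sigma}\delta(\partial f(x)).$$

## 3 Residuals of Networks and Zonotopes

A network that nearly fixes some large signals acts on them almost isometrically in every layer. We begin with the consequence for a single neuron.

**Lemma 3.1.** *Let $p_x,p'_x$ be real numbers indexed by a finite set containing $0$, with $p_0=p'_0=0$ and $0\le|p_x-p_y|-|p'_x-p'_y|\le\zeta$ for all $x,y$. Then there is a sign $\epsilon$ with $|p_x-\epsilon p'_x|\le3\zeta$ for all $x$.*

*Proof.* Choose $y$ with $D:=|p_y|$ maximal. We may assume $p_y=D>0$ and $p'_y\ge0$. Consider the identity $2p_xp_y=(p_x^2+p_y^2)-(p_x-p_y)^2$. Passing to the primed numbers decreases each of the two terms on the right by an amount in $[0,4D\zeta]$. Hence $|p_xD-p'_xp'_y|\le2D\zeta$. Since $|p'_x|(D-p'_y)\le D\zeta$, the claim follows. ∎

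The next theorem compares two scales. On inputs of moderate size, the residual lies close to a zonotope, and the widths of this zonotope are bounded by the residual on large inputs.

**Theorem 3.2.** *Let $Q=-Q$ be a finite set of unit vectors spanning $\mathbb R^d$, and let $B\ge1$. There is $C=C(Q,B)$ with the following property. Let $L\ge1$, $0<\eta\le1/C$ and $\Phi\in\mathcal N_K$, and assume that $G:=I-\Phi$ satisfies $\|G(Lx)\|\le B$ for $x\in Q\cup\{0\}$. Then there are $f=\|T\cdot\|_1$ and $c\in\mathbb R^d$ such that*

*i) $f(x)\le\frac12\langle G(Lx)-G(-Lx),x\rangle+C\eta$ for $x\in Q$,*

*ii) $\operatorname{dist}(G(y),c+\partial f(0))\le\dfrac{CK\|y\|}{\eta\sqrt L}$ for $\|y\|\le\sqrt L$.*

*Proof.* Subtracting $\Phi(0)$ and shifting the activations, we may assume that all biases vanish and all activations fix $0$. This changes $G$ by a constant and $B$ to $2B$. All constants below depend only on $Q$ and $B$.

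1\. For an initial segment $\Psi$ and $x\in Q_0:=Q\cup\{0\}$, put $v_x:=\Psi(Lx)/L$. Both $\Psi$ and the rest of the network are nonexpansive. Therefore
$$0\le\|x-x'\|^2-\|v_x-v_{x'}\|^2\le16B/L,\qquad x,x'\in Q_0,\tag{5}$$
and $\langle v_x,v_{x'}\rangle=\langle x,x'\rangle+O(1/L)$. Fix a basis $x_1,\dots,x_d\in Q$ and define the matrix $U=U_\Psi$ by $Ux_i=v_{x_i}$. Expanding in this basis, we obtain
$$\|U^*U-I\|\le C/L,\qquad\|e_x\|^2\le C/L\quad\text{for }e_x:=v_x-Ux,\ x\in Q.\tag{6}$$

2\. Consider an activation layer. We use unprimed symbols for its input and primed ones for its output, and denote the rows of $U$ by $u_j$. Let $\zeta_j$ be the maximum of $|v_{x,j}-v_{x',j}|-|v'_{x,j}-v'_{x',j}|$ over $x,x'\in Q_0$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, estimate (5) gives $\sum_j\zeta_j^2\le C/L$.

We may change the sign of a neuron together with that of a column of the next weight matrix. By Lemma 3.1, we can thus achieve $|v_{x,j}-v'_{x,j}|\le3\zeta_j$ for all $x$ and $j$. Let $\sigma^{(j)}$ be the activation of neuron $j$ and $g_j(s):=s-\sigma^{(j)}(s)$. Then $g_j$ is nondecreasing, $|g_j(s)|\le2|s|$, and
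$$|g_j(Lv_{x,j})|\le3L\zeta_j,\qquad\|U'-U\|\le C/\sqrt L.\tag{7}$$

Call the neuron *good* if $\zeta_j+\max_x|e_{x,j}|\le\eta\|u_j\|$. The other neurons of the layer satisfy
$$\sum_{j\text{ not good}}\|u_j\|^2\le C/(\eta^2L).\tag{8}$$
For a good neuron, let $I_j:=[-\eta L\|u_j\|,\eta L\|u_j\|]$ and write $g_j(I_j)=[m_j-\lambda_j,m_j+\lambda_j]$. This interval contains $0$. With sums over the good neurons of all layers, we define
$$f(x):=\sum_j\lambda_j|\langle u_j,x\rangle|,\qquad c:=\sum_jm_ju_j,\qquad m:=\sum_j\lambda_j\|u_j\|.$$

3\. To prove i), we follow the squared distance between the images of $Lx$ and $-Lx$ through the network. Consider a good neuron with $|\langle u_j,x\rangle|\ge3\eta\|u_j\|$. Its two inputs enclose $I_j$, and their distance is $\Delta\ge2L(|\langle u_j,x\rangle|-\eta\|u_j\|)$. By (7), the increment $\Delta g$ of $g_j$ between them lies in $[2\lambda_j,6\eta L\|u_j\|]$. Hence the neuron decreases the squared distance by
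$$\Delta g\,(2\Delta-\Delta g)\ge8L\lambda_j\big(|\langle u_j,x\rangle|-3\eta\|u_j\|\big).$$
For the remaining good neurons the right-hand side is nonpositive, and no part of the network increases the distance. The total decrease is
$$4L^2-\|\Phi(Lx)-\Phi(-Lx)\|^2\le4L\langle G(Lx)-G(-Lx),x\rangle.$$
Consequently,
$$f(x)\le\tfrac12\langle G(Lx)-G(-Lx),x\rangle+3\eta m.$$
Since $m\le C\sum_if(x_i)$, this implies $m\le C$ for small $\eta$, and i) follows.

4\. To prove ii), we follow the vector $U_\Psi^*\Psi(y)$ through the network. Note that $\|\Psi(y)\|\le\|y\|$. The vector starts at $y$ and ends at $\Phi(y)+O(\|y\|/L)$, because $U_\Phi=I+O(1/L)$.

A weight matrix $W$ replaces $U$ by $WU$ and changes the vector by $-U^*(I-W^*W)\Psi(y)$. This is $O(\|y\|/\sqrt L)$, since (6) gives
$$\|(I-W^*W)U\|^2\le\|U^*U-(WU)^*WU\|\le C/L.$$

By (7), an activation layer with input $a=\Psi(y)$ changes the vector by
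$$-\sum_jg_j(a_j)u_j+O(\|y\|/\sqrt L).$$
By (8), the neurons that are not good contribute at most $C\|y\|/(\eta\sqrt L)$ to this sum. Good neurons with $a_j\notin I_j$ have $\|u_j\|\le|a_j|/(\eta L)$ and contribute at most $2\|y\|^2/(\eta L)$. For these we replace $g_j(a_j)$ by $0\in g_j(I_j)$. Summing over the layers, we find that $G(y)$ lies within $CK\|y\|/(\eta\sqrt L)$ of $\sum_jg_j(I_j)u_j=c+\partial f(0)$. ∎

## 4 Deep Networks as Analysis Priors

First, we show that lifted PPNNs solve (1) uniformly on the whole space, with a depth that does not depend on the number of rows of $T$. We allow a vector $\lambda\ge0$ of thresholds and write $P_\lambda:=I-S_\lambda$.

**Proposition 4.1.** *Let $f=\|T\cdot\|_1$ have mass $m$ and let $\tau>0$. There is a lifted PPNN $\Phi$ with $K$ soft shrinkage layers such that*
$$\|\Phi(y)-\operatorname{prox}_f(y)\|\le m\big(\sqrt\tau+(1+\tau)^{-K}\big),\qquad y\in\mathbb R^d.$$

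*Proof.* We may assume $m>0$. Write $f=\sum_j\nu_j|\langle t_j,\cdot\rangle|$ with unit vectors $t_j$, and put $\beta:=m\tau$. Replacing $|\cdot|$ by the Huber function with derivative $P_\beta/\beta$ gives a convex function $f_\beta$ with $0\le f-f_\beta\le m\beta/2$. By strong convexity,
$$\|\operatorname{prox}_f(y)-\operatorname{prox}_{f_\beta}(y)\|^2\le m^2\tau/2.$$

Let $V$ have the rows $\sqrt{\nu_j/m}\,t_j$, and let $\lambda_j:=\beta\sqrt{\nu_j/m}$. Then $\|V\|\le1$ and $V^*P_\lambda V=\tau\nabla f_\beta$. Every map $I-V^*P_\lambda V$ with $\|V\|\le1$ is a Parseval frame shrinkage. To see this, append the rows of $(I-V^*V)^{1/2}$ with threshold zero. Hence the iteration
$$u_0:=y,\qquad u_{k+1}:=\frac{\tau y+u_k-V^*P_\lambda(Vu_k)}{1+\tau}$$
contracts by the factor $1/(1+\tau)$. Its fixed point is $\operatorname{prox}_{f_\beta}(y)$, which lies within $m$ of $y$. Thus $u_K$ satisfies the desired estimate.

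To realize $y\mapsto u_K$, set $q_k:=(1+\tau)^{k-K}$, $p_0:=q_0$ and $p_k:=q_k-q_{k-1}$. Define the isometries
$$E_ky:=q_k^{-1/2}(\sqrt{p_0}\,y,\dots,\sqrt{p_k}\,y,0,\dots,0)\in(\mathbb R^d)^{K+1}.$$
Starting from $Y_0:=E_Ky$, apply the shrinkage layers
$$Y_{k+1}:=Y_k-E_kV^*P_{\sqrt{q_k}\lambda}(VE_k^*Y_k).$$
This step changes only the blocks $0,\dots,k$. Induction gives $E_k^*Y_k=\sqrt{q_k}\,u_k$, and in particular $E_K^*Y_K=u_K$. ∎

Now we can prove the main result.

**Theorem 4.2.** *Let $L_n\to\infty$ and $\log K_n/\log L_n\to0$. Then*
$$\liminf_{n\to\infty}\mathcal R_{K_n}(\Sigma,L_n)\ge\mathcal R^*(\Sigma).$$
*If moreover $K_n\to\infty$, then*
$$\lim_{n\to\infty}\mathcal R_{K_n}(\Sigma,L_n)=\lim_{n\to\infty}\mathcal R^+_{K_n}(\Sigma,L_n)=\mathcal R^*(\Sigma),$$
*and the limit is attained by lifted soft shrinkage PPNNs.*

*Proof.* 1. Let $r$ be the lower limit. The identity shows that $r\le d$. Passing to a subsequence, choose $\Phi_n\in\mathcal N_{K_n}$ whose worst-case risks are at most $d+1$ and tend to $r$. The residuals $G_n:=I-\Phi_n$ are monotone and 2-Lipschitz. For $x\in\Sigma$ with $\|x\|\le L_n$, they satisfy
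$$\|G_n(x)\|\le\mathbb E\|\Phi_n(x+Z)-x\|+\mathbb E\|Z\|\le B:=2\sqrt{d+1}.$$

Fix $Q\subset\Sigma$ as in Theorem 3.2. For $x\in Q$, the function
$$w_n(s,x):=\tfrac12\langle G_n(sx)-G_n(-sx),x\rangle,\qquad0\le s\le L_n,$$
is nondecreasing with values in $[0,B]$. Choose integers $J_n\to\infty$ so slowly that $(J_nK_n)^2=o(L_n^{3^{-J_n}})$. By the pigeonhole principle, one of the numbers $L_n^{3^{-i}}$, $1\le i\le J_n$, which we call $s_n$, satisfies
$$w_n(s_n^3,x)\le w_n(s_n,x)+B|Q|/J_n\qquad\text{for all }x\in Q.$$
Theorem 3.2 with $L=s_n^3$ and $\eta=1/J_n$ provides $f_n\in\mathcal A$ and $c_n$ with
$$f_n(x)\le w_n(s_n,x)+o(1)\ \ (x\in Q),\qquad\sup_{\|y\|\le3s_n}\operatorname{dist}(G_n(y),c_n+\partial f_n(0))=o(1).\tag{9}$$
In particular, both sequences are bounded, and we may assume $f_n\to f\in\mathcal A$ and $c_n\to c$.

2\. Let $x\in Q$. By (9),
$$\langle G_n(s_nx)-c_n,x\rangle=2w_n(s_n,x)+\langle G_n(-s_nx)-c_n,x\rangle\ge f_n(x)-o(1).$$
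For fixed $z\in\mathbb R^d$, the sequence $g_n:=G_n(2s_nx+z)$ is bounded. Monotonicity gives $\langle g_n-G_n(s_nx),s_nx+z\rangle\ge0$, and therefore $\langle g_n-c_n,x\rangle\ge f(x)-o(1)$. By (9) and (3), every cluster point of $g_n$ lies in $c+\partial f(x)$. Since $\Phi_n(2s_nx+z)-2s_nx=z-g_n$, Fatou's lemma yields
$$\delta(c+\partial f(x))\le r.$$
The same bound for $-x$ reads $\delta(-c+\partial f(x))\le r$. As $\delta$ is convex under translations, we conclude that $\delta(\partial f(x))\le r$ for all $x\in Q$.

3\. Take increasing sets $Q_i$ whose union is dense in $\Sigma\cap\mathbb S^{d-1}$, with corresponding priors $f^{(i)}$. By (4), a subsequence converges to some $f\in\mathcal A$. If $x_i\in Q_i$ and $x_i\to x$, then every cluster point of vectors $g_i\in\partial f^{(i)}(x_i)$ lies in $\partial f(x)$. Fatou's lemma gives $\delta(\partial f(x))\le r$ for all unit vectors $x\in\Sigma$. By (3), this extends to all of $\Sigma$. Hence $\mathcal R^*(\Sigma)\le r$.

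4\. For the upper bound, let $f\in\mathcal A$ have mass $m$. It is a limit of seminorms $\|T_i\cdot\|_1$ of the same mass. Their proximity operators converge locally uniformly to $\operatorname{prox}_f$ and differ from it by at most $2m$. Hence the risks converge uniformly on bounded sets. Proposition 4.1 with $\tau=K^{-1/2}$ now gives, for every $L$,
$$\mathcal R^+_K(\Sigma,L)^{1/2}\le\sup_{x\in\Sigma}R(\operatorname{prox}_f,x)^{1/2}+m\big(K^{-1/4}+(1+K^{-1/2})^{-K}\big).$$
The last term vanishes as $K\to\infty$. ∎

Next, we show that $\mathcal R^*(\Sigma)$ can be large for very simple cones. We call a symmetric random vector $\xi\in\mathbb R^d$ *$\kappa$-spread*, $0<\kappa\le1$, if
$$\|\xi\|^2=d,\qquad\mathbb E\,\xi\xi^*=I,\qquad\mathbb E|\langle t,\xi\rangle|\ge\kappa\|t\|\quad\text{for all }t\in\mathbb R^d.$$

**Proposition 4.3.** *If $\Sigma$ carries a $\kappa$-spread vector, then $\mathcal R^*(\Sigma)\ge\kappa^2d/4$.*

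*Proof.* Let $f\in\mathcal A$ have mass $m$, and suppose $\delta(\partial f(x))\le r$ on $\Sigma$. With $g$ the projection of $Z$ onto $\partial f(0)$, we get
$$m\ge\mathbb Ef(Z)\ge\mathbb E\langle g,Z\rangle\ge d-\sqrt{rd}.$$
By (4), we also have $\kappa m\le\mathbb Ef(\xi)\le\sqrt{rd}$. Hence $\kappa d\le2\sqrt{rd}$. ∎

**Example 4.4 (Two bases).** Let $\mathcal U$ be the union of the standard basis and the rows $q_i$ of an orthogonal matrix $O$ with entries in $[-\frac12,\frac12]$. Let $\Sigma=\mathbb R\,\mathcal U$, and let $\xi$ be uniform on $\pm\sqrt d\,\mathcal U$. Then
$$\mathbb E|\langle t,\xi\rangle|=\frac{\|t\|_1+\|Ot\|_1}{2\sqrt d}.$$
For a normalized Hadamard matrix, $\|t\|^2\le\|Ot\|_1\|t\|_1/\sqrt d$. Thus we can take $\kappa=d^{-1/4}$ and obtain $\mathcal R^*(\Sigma)\ge\sqrt d/4$.

For large $d$, a random orthogonal matrix satisfies the entry bound with probability close to one. By Kashin's theorem [15, Ch. 6], it also satisfies $\|t\|_1+\|Ot\|_1\ge c\sqrt d\,\|t\|$ for all $t$ with probability close to one, where $c>0$ is universal. We call the resulting $\Sigma$ a *Kashin cone*. For such a cone, $\mathcal R^*(\Sigma)\ge c'd$.

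In contrast, let $f$ be the support function of the polytope $\{g:|\langle g,u\rangle|\le\lambda\text{ for all }u\in\mathcal U\}$ with $\lambda=6\sqrt{\log(2d)}$. This is a synthesis prior, or atomic norm [4]. For $u_0\in\mathcal U$, the set $\partial f(u_0)$ contains $\lambda u_0+w$ whenever $w\perp u_0$ and $|\langle w,u\rangle|\le\lambda/2$ for all $u\in\mathcal U$. The projection of $Z$ onto $u_0^\perp$ violates this with probability $O(d^{-7/2})$, and in that case we take $w=0$. By Theorem 2.1,
$$\sup_{x\in\Sigma}R(\operatorname{prox}_f,x)\le C\log d.\tag{10}$$

**Example 4.5 (Rank-one matrices).** Let $\Sigma=\{ab^*:a,b\in\mathbb R^n\}$ and $d=n^2$. For independent Gaussian $a,b$ and $t\ne0$, we have $\langle t,ab^*\rangle\neq0$ almost surely. By Fubini's theorem, every analysis prior is differentiable at almost every $ab^*$, and there $\delta(\partial f)\ge d$. Hence $\mathcal R^*(\Sigma)=d$. By Theorem 4.2, networks of depth $L^{o(1)}$ are asymptotically no better than the identity.

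Singular value thresholding, the proximity operator of $2\sqrt n$ times the nuclear norm, has risk at most $7\sqrt d$ on $\Sigma$. Indeed, the usual formula for the subdifferential gives
$$\delta\le(2n-1)+4n+n\,\mathbb E(\|Z\|_{\rm op}-2\sqrt n)_+^2\le7n,$$
since $\mathbb E\|Z\|_{\rm op}\le2\sqrt n$ and $\operatorname{Var}\|Z\|_{\rm op}\le1$.

For independent random sign vectors $a,b$, we have $\mathbb E\langle t,ab^*\rangle^4\le9\|t\|_F^4$. By Hölder's inequality, $ab^*$ is $\frac13$-spread.

## 5 Lower Bounds for a Given Depth

In this section, we measure how strongly the response of a network to pure noise is aligned with its response to large signals. A denoiser has to destroy this alignment, and each neuron can do so only slowly. For random vectors, we write $\operatorname{Var}A:=\mathbb E\|A-\mathbb EA\|^2$. This quantity does not increase under nonexpansive maps. Throughout, $\xi$ is $\kappa$-spread and independent of $Z$.

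**Lemma 5.1.** *Let $a$ and $b$ be square integrable real functions of $(\xi,Z)$ and of $Z$, respectively, and let $\sigma\colon\mathbb R\to\mathbb R$ be 1-Lipschitz. Set*
$$u:=\mathbb E[a\xi],\qquad h:=\mathbb E[bZ],\qquad n:=\|a-\mathbb Eb-\langle u,\xi\rangle\|_{L^2},\qquad v:=\sqrt{\operatorname{Var}b},$$
*and define $u',h',n'$ likewise from $\sigma(a)$ and $\sigma(b)$. Let $\ell:=\operatorname{Var}a-\operatorname{Var}\sigma(a)$ and $\ell_0:=\operatorname{Var}b-\operatorname{Var}\sigma(b)$. Then*
$$|\langle u,h\rangle-\langle u',h'\rangle|\le C_\kappa\Big(\ell+\mu\big(n+\sqrt{\|u\|v}\big)+\nu v\Big)$$
*holds with $\mu=v$ and $\nu=n+n'+\sqrt\ell$. For nondecreasing $\sigma$, it also holds with $\mu=\sqrt{\ell_0}$ and $\nu=\sqrt\ell$.*

The proof is given in the appendix. In the next theorem, $\rho^2$ is the signal-to-noise ratio per coordinate.

**Theorem 5.2.** *There is $c_\kappa>0$, depending only on $\kappa$, such that for all $\rho>0$,*
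$$R(\Phi,0)+\mathbb E\,R(\Phi,\rho\xi)\ge c_\kappa\,d\,\min\Big\{1,\frac{\rho^2}{\Gamma^2}\Big\},\qquad\Gamma:=\begin{cases}K^2\sqrt d&\text{for }\Phi\in\mathcal N_K,\\ K\min\{K,\sqrt d\}&\text{for }\Phi\in\mathcal N_K^+.\end{cases}$$

*Proof.* Denote the left-hand side by $\varepsilon^2d$. We first assume $\varepsilon\le1$ and $\rho\ge2$. Let $Y:=\rho\xi+Z$. For an initial segment $\Psi$, put
$$A:=\Psi(Y),\qquad B:=\Psi(Z),\qquad U:=\mathbb E[A\xi^*],\qquad H:=\mathbb E[BZ^*].$$
Along the network, $\operatorname{Var}A$ decreases from $(\rho^2+1)d$ to at least $(\rho-\varepsilon)^2d$. Its total loss is therefore at most
$$(2\rho\varepsilon+1)d\le3\rho d.\tag{11}$$
The total loss of $\operatorname{Var}B$ is at most $d$. By Bessel's inequality, $\|U\|_F^2\le\operatorname{Var}A\le2\rho^2d$ and $\|H\|_F^2\le\operatorname{Var}B\le d$.

1\. Let $M:=\sqrt d$ in the general case and $M:=\min\{K,\sqrt d\}$ in the monotone case. We claim that
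$$\mathbb E\|A-\mathbb EB-U\xi\|^2=\|\mathbb EA-\mathbb EB\|^2+\big(\operatorname{Var}A-\|U\|_F^2\big)\le14\rho dM.\tag{12}$$
We have $\mathbb E\|A-B\|^2\le\rho^2d$ and $\operatorname{Var}(A-B)\ge(\rho-2)^2d$. Hence the first summand is at most $4\rho d$.

With tildes denoting an independent copy,
$$\|U\|_F^2=-\tfrac12\mathbb E\big[\|A-\tilde A\|^2\langle\xi,\tilde\xi\rangle\big].$$
For $\Psi=I$ this equals $\rho^2d$. Moreover, with $G=I-\Phi$,
$$0\le\|Y-\tilde Y\|^2-\|A-\tilde A\|^2\le2\|Y-\tilde Y\|\big(\|G(Y)\|+\|G(\tilde Y)\|\big).$$
Now $\mathbb E\|G(Y)\|^2\le4d$ and $\mathbb E[\|Y-\tilde Y\|^2\langle\xi,\tilde\xi\rangle^2]\le5\rho^2d^2$. The Cauchy–Schwarz inequality gives $\rho^2d-\|U\|_F^2\le9\rho d^{3/2}$. This proves (12) with $\sqrt d$ in place of $M$.

The second summand in (12) is the squared $L^2$ distance of $A$ from the affine functions of $\xi$. This distance starts at $\sqrt d$ and is not increased by affine layers. A nondecreasing activation layer increases it by at most
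$$\operatorname{Var}(A-\sigma(A))^{1/2}\le(\operatorname{Var}A-\operatorname{Var}\sigma(A))^{1/2}.$$
By (11), the distance stays below $\sqrt d+\sqrt{3K\rho d}$ in the monotone case. This completes the proof of (12).

2\. We follow the Frobenius product $\langle U,H\rangle$. It starts at $\rho d$ and ends below $\sqrt2\rho\varepsilon d$. A weight matrix $W$ decreases it by $\langle DU,DH\rangle$, where $D:=(I-W^*W)^{1/2}$. By Bessel's inequality, $\|DU\|_F^2$ and $\|DH\|_F^2$ are bounded by the losses of $\operatorname{Var}A$ and $\operatorname{Var}B$ in this layer. Hence all affine layers together contribute at most $d\sqrt{3\rho}$.

To the neurons we apply Lemma 5.1. Summing over all neurons of the network and using (12), we have
$$\sum v^2\le Kd,\qquad\sum\big(n^2+n'^2+\|u\|v\big)\le CK\rho dM.$$
In the general case, $\sum\mu^2\le Kd$ and $\sum\nu^2\le CK\rho dM$. In the monotone case, $\sum\mu^2\le d$ and $\sum\nu^2\le3\rho d$. In both cases, (11) and the Cauchy–Schwarz inequality yield
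$$\rho d(1-\sqrt2\varepsilon)\le C_\kappa\big(\rho\varepsilon d+d\sqrt{\rho\Gamma}\big).$$
Consequently, there are $C_0\ge2$ and $c_0\in(0,1]$, depending only on $\kappa$, such that $\rho\ge C_0\Gamma$ implies $\varepsilon\ge c_0$.

3\. Finally, let $s:=\rho/(C_0\Gamma)<1$, and write $Z=sZ'+\sqrt{1-s^2}Z''$ with independent standard Gaussian vectors. For a suitable value $z$ of $Z''$, the network $s^{-1}\Phi(s\cdot+\sqrt{1-s^2}z)$ has a risk sum of at most $\varepsilon^2d/s^2$ at amplitude $\rho/s=C_0\Gamma$. By Step 2, we get $\varepsilon\ge c_0s$. ∎

In particular, on Kashin cones and on rank-one matrices, PPNNs and norm-constrained ReLU networks leave an error of at least $c\min\{1,\rho^2/K^4\}$ *per coordinate*, whatever the dimension and the width. For the proximity operators in Examples 4.4 and 4.5, the error per coordinate tends to zero as $d\to\infty$.

**Remark 5.3.** No fixed depth reaches the limit in Theorem 4.2 for all cones. Take a Kashin cone and $\eta>0$, and let $\Sigma_\eta\subset\mathbb R^{2d}$ consist of the lines through $(e_i,\eta e_i)$ and $(q_i,-\eta q_i)$, where the $e_i$ form the standard basis. These vectors form a basis of $\mathbb R^{2d}$, so their synthesis prior is an analysis prior. As in (10), we get $\mathcal R^*(\Sigma_\eta)\le C\log d$.

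On the other hand, freeze the noise in the last $d$ coordinates and apply Theorem 5.2 with $\rho=K^2\sqrt d$. Since $R(\Phi,\cdot)^{1/2}$ is 2-Lipschitz, this gives $\mathcal R_K(\Sigma_\eta,L)\ge cd$ for all $L\ge2K^2d$, provided that $\eta=\eta(K,d)$ is small.

## 6 Networks of Optimal Depth

For fixed $d$, the barrier in Theorem 5.2 persists up to depths of order $\sqrt L$ and $L$, respectively. Both orders suffice to approximate the proximity operator of any polyhedral seminorm.

**Theorem 6.1.** *Let $f=\max_{1\le j\le N}\langle a_j,\cdot\rangle$ be a seminorm with $\|a_j\|\le\alpha$. Let $L>0$, $0<\eta\le\alpha$ and $K_0:=512N\alpha^2L/\eta^3$. Assume that either*

*i) $\sigma$ is the absolute value and $K\ge\sqrt{K_0}$, or*

*ii) $\sigma$ is the ReLU and $K\ge K_0$.*

*Then there is $\Phi\in\mathcal N_K$, whose activations are $\sigma$ or the identity, such that $\|\Phi(y)-\operatorname{prox}_f(y)\|\le\eta$ for $\|y\|\le L$.*

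*Proof.* 1. Let $A$ have the rows $a_j$, and fix $\gamma>0$ and $p\in\mathbb R$. Given $(z,w)\in\mathbb R^d\times\mathbb R^N$, consider the square linear system for $(u,s,\mu)\in\mathbb R^d\times\mathbb R\times\mathbb R^N$,
$$u+A^*\mu=z,\qquad\langle\mathbf1,\mu\rangle=p,\qquad v/\gamma+\gamma\mu=w,\qquad\text{where }v:=s\mathbf1-Au.\tag{13}$$
Put $w':=v/\gamma-\gamma\mu$. The differences of two solutions with the same $p$ satisfy
$$\|\Delta w\|^2-\|\Delta w'\|^2=4\langle\Delta v,\Delta\mu\rangle=4\langle\Delta u,\Delta u-\Delta z\rangle\ge2\|\Delta u\|^2-2\|\Delta z\|^2.$$
In particular, the homogeneous system has only the zero solution. Hence $J_p(z,w):=(u,w')$ is a well-defined affine map, and it is nonexpansive for the norm $(\|z\|^2+\frac12\|w\|^2)^{1/2}$.

Let $p_k:=\theta(k+\frac12)$ for $0\le k<K$, with $\theta>0$ chosen such that $\sum_kp_k^2=1$. Then $\theta\le2K^{-3/2}$. Define
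$$w_0:=0,\qquad(u_k,w_k'):=J_{p_k}(p_ky,w_k),\qquad w_{k+1}:=\sigma(w'_k),\qquad\Phi(y):=\sum_kp_ku_k.$$
This is a network in $\mathcal N_K$. Its state consists of $w_k/\sqrt2$, the inputs $p_iy$ not yet used, and the outputs $u_i$ already produced.

2\. Fix $\|y\|\le L$, and let $\hat u:=\operatorname{prox}_f(y)$ and $\hat v:=f(\hat u)\mathbf1-A\hat u\ge0$. There is a probability vector $\hat\mu$ with $\hat u+A^*\hat\mu=y$ and $\hat\mu_j\hat v_j=0$ for all $j$. Since $\|\hat u\|\le L$, we have
$$\Lambda:=\|\hat v\|_1/\gamma^2\le2N\alpha L/\gamma^2.$$
Choose $\gamma:=\eta\sqrt K/8$ in case i) and $\gamma:=\eta/8$ in case ii). In both cases, $\Lambda/K\le\eta/(4\alpha)\le1$.

We compare the network with an explicit trajectory. Let $q_k:=\theta(k+\frac12+\frac\Lambda2)$. Then
$$u=p_k\hat u,\qquad s=p_kf(\hat u),\qquad\mu=q_k\hat\mu-\frac{\theta}{2\gamma^2}\hat v$$
solves (13) for $p=p_k$ and suitable data $(\tilde z_k,\tilde w_k)$. Direct substitution gives $J_{p_k}(\tilde z_k,\tilde w_k)=(p_k\hat u,\tilde w'_k)$ with
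$$\|\tilde z_k-p_ky\|\le\theta\Lambda\alpha,\qquad\tilde w_k=\frac{\theta k}\gamma\hat v+\gamma q_k\hat\mu,\qquad\tilde w'_k=\frac{\theta(k+1)}\gamma\hat v-\gamma q_k\hat\mu.$$
The input errors have joint Euclidean norm at most $\sqrt K\theta\Lambda\alpha\le\eta/2$. Moreover,
$$\|\Phi(y)-\hat u\|^2\le\sum_k\|u_k-p_k\hat u\|^2.$$

3\. In case i), the disjoint supports of $\hat v$ and $\hat\mu$ give $\sigma(\tilde w'_k)=\tilde w_{k+1}-\gamma\theta\hat\mu$. Thus each activation layer increases the distance between the two states by at most $\gamma\theta$. Since $\|\tilde w_0\|\le\gamma q_0$, we obtain
$$\|\Phi(y)-\hat u\|\le\frac\eta2+\gamma(q_0+K\theta)\le\frac\eta2+\frac{4\gamma}{\sqrt K}=\eta.$$

In case ii), we claim that
$$\|w_{k+1}-\tilde w_{k+1}\|^2\le\|w'_k-\tilde w'_k\|^2+\gamma^2q_{k+1}^2.$$
If $\hat\mu_j=0$, then $\tilde w_{k+1,j}=\sigma(\tilde w'_{k,j})$, and the error in this component does not grow. If $\hat\mu_j>0$, then $\tilde w'_{k,j}\le0$, so that $0\le w_{k+1,j}\le|w'_{k,j}-\tilde w'_{k,j}|$, while $\tilde w_{k+1,j}=\gamma q_{k+1}\hat\mu_j\ge0$. The claim follows because $(a-b)^2\le a^2+b^2$ for $a,b\ge0$. Since $\sum_{k<K}q_k^2\le(1+\Lambda/K)^2\le4$, we conclude that
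$$\|\Phi(y)-\hat u\|^2\le\eta^2/4+2\gamma^2\le\eta^2.\qquad∎$$

**Corollary 6.2.** *There are universal constants $c,C>0$ such that for every Kashin cone $\Sigma\subset\mathbb R^d$ there is $C_\Sigma$ with the following property. For all $L\ge1$,*
$$\mathcal R_K(\Sigma,L)\ \begin{cases}\ge cd&\text{if }K\le\sqrt{L/d},\\ \le C\log d&\text{if }K\ge C_\Sigma\sqrt L,\end{cases}\qquad\quad\mathcal R^+_K(\Sigma,L)\ \begin{cases}\ge cd&\text{if }K\le L/d,\\ \le C\log d&\text{if }K\ge C_\Sigma L.\end{cases}$$

*Proof.* The lower bounds follow from Theorem 5.2 with $\rho=L/\sqrt d$. For the upper bounds, apply Theorem 6.1 to the norm $f$ of Example 4.4, with $\eta=1$ and radius $L+\sqrt d$. Since both maps are nonexpansive, we have for $\|x\|\le L$ that
$$\|\Phi(x+Z)-\operatorname{prox}_f(x+Z)\|\le1+2(\|Z\|-\sqrt d)_+.$$
The right-hand side has $L^2$ norm at most $3$, and (10) completes the proof. ∎

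## 7 Conclusions

At small noise and subpolynomial depth, layerwise 1-Lipschitz networks have exactly the minimax risk of the best analysis prior, and lifted PPNNs are optimal among them. Depth can thus improve on frame shrinkage by a large factor. To exploit sparsity in two generic bases, however, the depth must grow polynomially with the signal-to-noise ratio, and non-monotone activations give a quadratic saving.

Several questions remain open. We have not determined the limiting risk of a general cone at polynomial depths below the two thresholds. The constant $C_\Sigma$ may be exponential in $d$, and Theorem 6.1 does not cover non-polyhedral priors such as the nuclear norm. Our lower bounds apply to PPNNs without additional channels, but we do not know whether these attain $\mathcal R^*(\Sigma)$. Finally, denoisers that are not layerwise nonexpansive, such as the scaled networks in [9], are not covered.

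## Appendix: Estimate for a Single Neuron

*Proof of Lemma 5.1.* Constants depend only on $\kappa$. After shifts, we may assume $\mathbb Eb=0$ and $\sigma(0)=0$. Put $r:=\|u\|$ and $\tau:=\kappa r/4$. Replacing $\sigma$ by $-\sigma$ if necessary, we may also assume $\sigma(\tau)\ge\sigma(-\tau)$. No replacement is needed for nondecreasing $\sigma$. The functions $g(s):=s-\sigma(s)$ and $\bar g(s):=s+\sigma(s)$ are nondecreasing and 2-Lipschitz. Since $\|h'\|\le v$,
$$|\langle u,h\rangle-\langle u',h'\rangle|\le r\|h-h'\|+v\|u-u'\|.$$

Let $\mu_0^2:=\operatorname{Var}g(b)\le4v^2$. Bessel's inequality gives $\|h-h'\|\le\mu_0$ and $\|u-u'\|^2\le\operatorname{Var}g(a)$. If $\sigma$ is nondecreasing, then $g$ and $\sigma$ are nonnegatively correlated, so that $\mu_0^2\le\ell_0$ and $\|u-u'\|^2\le\ell$. Hence it suffices to prove
$$r\|h-h'\|\le C\big(\ell+\mu_0(n+\sqrt{rv})\big),\qquad\|u-u'\|\le C(n+n'+\sqrt\ell).\tag{14}$$
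If $n\ge\kappa^2r/16$, both estimates follow from the above bounds and $\operatorname{Var}g(a)\le4(r+n)^2$.

Now let $n<\kappa^2r/16$. By the Paley–Zygmund inequality and symmetry, each of the events $\pm\langle u,\xi\rangle\ge2\tau$ has probability at least $\kappa^2/8$. By Chebyshev's inequality, each of the events $\pm a\ge\tau$ then has probability at least $\kappa^2/16$. With an independent copy $\tilde a$, and since $\bar g(\tau)-\bar g(-\tau)\ge2\tau$,
$$\ell=\tfrac12\mathbb E\big[(g(a)-g(\tilde a))(\bar g(a)-\bar g(\tilde a))\big]\ge2\tau\,\mathbb E\big[(g(a)-g(\tilde a))\,1_{\{a\ge\tau,\ \tilde a\le-\tau\}}\big].$$
As $g(0)=0$, this bounds both $\omega:=g(\tau)-g(-\tau)$ and $\mathbb E[|g(a)|1_{\{|a|\ge\tau\}}]$ by $C\ell/r$. Consequently,
$$\omega+\mathbb E|g(a)|\le C\ell/r.\tag{15}$$

For a unit vector $e$, we have
$$\langle h-h',e\rangle=\tfrac12\mathbb E\big[(g(b)-g(\tilde b))\langle Z-\tilde Z,e\rangle\big].$$
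If $|b|,|\tilde b|\le\tau$, the first factor is at most $\omega$ in modulus. The complementary event has probability at most $2v^2/\tau^2$. Hölder's inequality with exponents $2,4,4$ gives
$$\|h-h'\|\le\omega+2\mu_0\sqrt{v/\tau}.$$
Together with (15), this proves the first estimate in (14).

Finally, $g(a)$ differs from $\langle u-u',\xi\rangle$ plus a constant by at most $n+n'$ in $L^2$. Since $\xi$ is symmetric and $\kappa$-spread,
$$\kappa\|u-u'\|\le\mathbb E|g(a)|+n+n'.$$
The second estimate in (14) follows from (15) and $\ell\le\operatorname{Var}a\le4r^2$. ∎
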